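\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\RHi}{\mathcal{RH}_\infty}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\opsi}{\overline{\psi}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Interpolating Gain and Phase Bounds for Structured Perturbations in MIMO LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robustness of a stable linear time-invariant plant to stable block diagonal perturbations can be measured by its structured singular value and by its structured phase index. Woolcock and Schmid showed that the feedback loop is stable if, at each frequency, the perturbation respects either the resulting gain bound or the resulting phase bound.

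We show that the same two numbers certify a larger set of perturbations, which may violate both bounds at the same frequency. The set is given by explicit quadratic inequalities and requires no further computation on the plant. We also prove a converse for continuous frequency-dependent bounds, with the phase bound strictly between $0$ and $\pi$. If a perturbation leaves the set at some frequency, then finitely many copies of it destabilize a plant that exceeds the bounds by an arbitrarily small amount. Up to this tolerance, the criterion is therefore necessary and sufficient when the blocks may be replicated. In a rotating body example, it lowers the certified threshold on a parameter from about $19.4$ to $5$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} a stable multiple-input multiple-output (MIMO) linear time-invariant (LTI) plant $G$ be connected in negative feedback with a stable block diagonal perturbation $\Delta$. At each frequency, the robustness of this loop can be summarised by one number describing gain and one describing phase. We ask which perturbations can be certified from these two numbers alone.

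The gain measure is Doyle's structured singular value $\mu$ \cite{Doyle}, usually replaced by its scaled upper bound $\omu$. A corresponding theory of phase, built on the numerical range, was developed for matrices in \cite{Wang} and for systems in \cite{Chen}. Woolcock and Schmid \cite{WS} used it to define the structured phase index $\psi$ and a computable upper bound $\opsi$. Their main result \cite[Theorem 3]{WS} states that a well-posed loop is stable if the frequency axis is covered by two closed sets on which, respectively,
\begin{align}\label{eq:old}
\omu(G(j\omega))\,\|\Delta(j\omega)\|<1,\qquad \opsi(G(j\omega))+\phi(\Delta(j\omega))<\pi .
\end{align}
Here $\phi$ is the largest absolute phase in the numerical range. This test is inconclusive as soon as one block has too much gain and another has too much phase, however small the second block is.

For a single unstructured block, gain and phase can be used together at one frequency. This was done through the Davis--Wielandt shell in \cite{Zhao}, and the geometric approach was extended in \cite{Phantom,Symmetry}. Liang, Zhao and Qiu \cite{Liang} studied matrices with simultaneous gain and phase bounds. They obtained an exact test when the phase bound is $\pi/2$, and separate necessary and sufficient tests for smaller bounds. These arguments rely on both bounds holding for the same matrix. In contrast, $\omu$ and $\opsi$ are generally obtained from different scalings of the plant, and $\mu$ and $\psi$ need not come from any scaling. Remark \ref{rem:liang} shows that this difference changes the answer.

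For structured perturbations, Tits, Balakrishnan and Lee \cite{Tits} introduced the phase-sensitive structured singular value and bounded it by convex optimization. Other mixed criteria appear in \cite{WS23,Huang}. More recently, Cifelli and Anta \cite{Cifelli} allowed some blocks to satisfy a gain bound while others satisfy a phase bound, and Gorbunov et al. \cite{Gorbunov} searched over combined certificates by semidefinite programming. The methods of \cite{Tits,Cifelli,Gorbunov} test the full plant matrix against a joint multiplier. They use more information than \eqref{eq:old}, and do not determine what follows from separately known values of $\omu$ and $\opsi$.

In this paper we determine what these values imply when the number of blocks is unrestricted. Theorem \ref{thm:suff} replaces \eqref{eq:old} by a weaker condition on $\Delta(j\omega)$, and has a version for the exact indices $\mu$ and $\psi$. For example, suppose that $\mu\le1$ and $\psi\le\alpha\in(0,\pi)$ at some frequency, and that $\Delta(j\omega)$ is Hermitian with extreme eigenvalues $-c<0$ and $C\ge1$. The gain test and the phase test based on these bounds both fail, whereas the new condition holds whenever
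\begin{align}\label{eq:herm}
C^{\alpha}c^{\pi-\alpha}<1 .
\end{align}
Theorem \ref{thm:exact} shows that, for continuous bounds on $\omu$ and $\opsi$, the condition is also necessary if the blocks may be replicated and the bounds enlarged by an arbitrarily small amount. We do not claim necessity for a fixed number of blocks.

The sufficiency proof places the gain condition on one edge of a strip and the phase condition on the other, a device borrowed from complex interpolation \cite{Stein}. The necessity proof adds shifted copies of finite models, in the spirit of the converse results for time-varying uncertainty in \cite{MT,Shamma}, and uses a positivity theorem of P\'olya \cite{HLP}.

Section \ref{sec:problem} states the two problems, and Section \ref{sec:prelim} recalls the structured indices. Section \ref{sec:sets} introduces the new perturbation sets and proves the matrix results, which Section \ref{sec:main} applies to systems. Section \ref{sec:example} revisits the example of \cite{WS}. Three auxiliary lemmas are proved in the Appendix.

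{\em Notation}: For a square matrix $X$, we write $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/2j$. Its largest singular value is $\|X\|$, and its numerical range is the compact convex set $W(X)=\{x^*Xx:\|x\|=1\}$. Phases $\angle z$ lie in $(-\pi,\pi]$, and powers take their principal values. We write $\Sigma_\theta=\{z\ne0:|\angle z|<\theta\}$. The stable proper real rational $n\times n$ matrices form $\RHi^{n\times n}$.

\section{Problem Formulation}\label{sec:problem}

For $G,\Delta\in\RHi^{n\times n}$, we call the interconnection $(G,\Delta)$ \emph{stable} if $I+G\Delta$ has an inverse in $\RHi^{n\times n}$. This includes well-posedness. A block structure $\chi$ specifies the sizes of the \emph{scalar blocks} $b_iI$ and the \emph{full blocks} $B_i$ in
\begin{align*}
\mathbf B_\chi&=\{\blkdiag(b_1I,b_2I,\dots,B_1,B_2,\dots)\}\subseteq\C^{n\times n},\\
\mathbf D_\chi&=\{\blkdiag(D_1,D_2,\dots,d_1I,d_2I,\dots)\}\subseteq\C^{n\times n}.
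\end{align*}
The two sets are partitioned alike, so their elements commute. We write $\mathbf\Delta_\chi$ for the set of $\Delta\in\RHi^{n\times n}$ with $\Delta(j\omega)\in\mathbf B_\chi$ for all $\omega\in[0,\infty]$.

\begin{problem}\label{prob1}
Given only bounds on the structured singular value and the structured phase index of $G(j\omega)$, find a condition on $\Delta\in\mathbf\Delta_\chi$ that is weaker than \eqref{eq:old} and guarantees stability.
\end{problem}

The quantities $\|\Delta(j\omega)\|$ and $\phi(\Delta(j\omega))$ do not change when $\Delta$ is replaced by $I_L\otimes\Delta$. We will look for the best criterion with this invariance.

\begin{definition}
The \emph{replicated structure} $\chi_L$ on $\C^L\otimes\C^n$ is obtained from $L$ copies of $\chi$. The copies of a scalar block are merged into one scalar block, and the copies of a full block are independent full blocks.
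\end{definition}

Up to the order of the coordinates, $\chi_L$ is a structure of the above type, and $I_L\otimes\Delta\in\mathbf\Delta_{\chi_L}$.

\begin{problem}\label{prob2}
Characterize the $\Delta\in\mathbf\Delta_\chi$ such that, for some tolerance $\epsilon>0$, the interconnection $(G,I_L\otimes\Delta)$ is stable for every $L$ and every plant meeting the given bounds to within $\epsilon$.
\end{problem}

\section{Mathematical Preliminaries}\label{sec:prelim}

The \emph{phase index} of $X$ is $\phi(X)=\sup\{|\angle z|:0\ne z\in W(X)\}$, with $\phi(0)=0$. We use three of its properties.
\begin{itemize}
\item[(P1)] Congruence and inversion preserve $\phi$.
\item[(P2)] If $\phi(X)<\pi/2$, then $\Re X\ge cX^*X$ for some $c>0$. In particular, $\Re X>0$ if $X$ is also invertible.
\item[(P3)] If $\phi(X)\le\theta$ with $\theta\in[\pi/2,\pi)$, then $\Re(e^{j\beta}X)\ge0$ for some $|\beta|\le\theta-\pi/2$.
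\end{itemize}
For (P1), note that $X^{-1}$ is congruent to $X^*$. For (P2), we have $\Re X\ge0$ and $\pm\Im X\le\tan\phi(X)\,\Re X$, so $\ker\Re X\subseteq\ker X$. For (P3), the convex set $W(X)$ contains no negative number, so its phases differ by at most $\pi$.

\begin{definition}[\cite{Doyle,WS}]
For $A\in\C^{n\times n}$, with $D$ ranging over the invertible elements of $\mathbf D_\chi$,
\begin{align*}
\mu_\chi(A)&=1/\min\{\|B\|:B\in\mathbf B_\chi,\ \det(I+AB)=0\},\qquad \omu_\chi(A)=\inf_D\|DAD^{-1}\|,\\
\psi_\chi(A)&=\pi-\inf\{\phi(B):B\in\mathbf B_\chi,\ \det(I+AB)=0\},\\
\opsi_\chi(A)&=\inf\{\alpha\in[0,\pi):\phi(D)\le\max(0,\alpha-\pi/2)\text{ and }\phi(AD)+\phi(D)<\alpha\text{ for some }D\}.
\end{align*}
We set $\mu_\chi=\psi_\chi=0$ if there is no such $B$, and $\opsi_\chi=\pi$ if there is no such $\alpha$.
\end{definition}

These quantities satisfy $\mu_\chi\le\omu_\chi\le\|\cdot\|$ and $\psi_\chi\le\opsi_\chi\le\phi$ \cite{Doyle,WS}.

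\section{Mixed Gain and Phase Sets}\label{sec:sets}

In this section the gain bound is normalized to one. For $k\ge0$, define
\begin{align*}
Q_k(X)=I-X^*X+2k\Re X,\qquad \Gamma_k=\{u\in\C:\Re u\ge0,\ Q_k(u)=0\}.
\end{align*}
The form $Q_k$ is the familiar sum of a gain form and a passivity form, and $Q_k(X)>0$ if and only if $\|X-kI\|<\sqrt{1+k^2}$. The set $\Gamma_k$ is a circular arc from $-j$ to $j$, on which $1\le|u|\le1+2k$. Direct expansion gives
\begin{align}\label{eq:concave}
Q_k(\tau X)\ge(1-\tau)I+\tau Q_k(X),\qquad 0\le\tau\le1 .
\end{align}

\begin{definition}\label{def:M}
Let $\alpha\in(0,\pi)$ and $\kappa=2\alpha/\pi-1$. The set $\M_\chi(\alpha)$ consists of those $B\in\mathbf B_\chi$ for which there is a $k>0$ with the following property.
\begin{itemize}
\item[(a)] If $\alpha<\pi/2$: $Q_k(u^\kappa B)>0$ for \emph{some} $u\in\Gamma_k$.
\item[(b)] If $\alpha\ge\pi/2$: every scalar block satisfies $Q_k(u^\kappa b_i)>0$ for \emph{all} $u\in\Gamma_k$, and every full block satisfies $Q_k(u^\kappa B_i)>0$ for \emph{all} $u\in\Gamma_0$.
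\end{itemize}
The set $\M'_\chi(\alpha)$ is defined in the same way, with $\Gamma_k$ in place of $\Gamma_0$. For $\alpha=\pi$, both sets are $\{B\in\mathbf B_\chi:\|B\|<1\}$.
\end{definition}

By \eqref{eq:concave}, both sets are closed under multiplication by $\tau\in[0,1]$, and $\M'_\chi(\alpha)\subseteq\M_\chi(\alpha)$. They coincide if $\alpha\le\pi/2$ or if there are no full blocks. Since the arcs are compact, membership of either set persists under small changes of $(B,\alpha)\in\mathbf B_\chi\times(0,\pi)$. This includes $\alpha=\pi/2$, where $u^\kappa=1$. Replication does not affect membership.

\begin{lemma}\label{lem:old}
If $B\in\mathbf B_\chi$ satisfies $\|B\|<1$ or $\phi(B)<\pi-\alpha$, then $B\in\M'_\chi(\alpha)$.
\end{lemma}
\begin{proof}
If $\|B\|<1$, take $k$ small. Now let $\phi(B)<\pi-\alpha$. If $\alpha<\pi/2$, (P3) gives $\Re(e^{j\beta}B)\ge0$ with $|\beta|<|\kappa|\pi/2$. For $r>1$, the point $u=re^{j\beta/\kappa}$ lies on some $\Gamma_k$ with $k>0$, and $Q_k(u^\kappa B)\ge I-r^{2\kappa}B^*B$. This is positive definite for large $r$.

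If $\alpha\ge\pi/2$, apply (P2) to $e^{\pm j\kappa\pi/2}B$ and take nonnegative combinations. This gives $c>0$ with $\Re(e^{j\beta}B)\ge cB^*B$ for all $|\beta|\le\kappa\pi/2$. Hence $Q_k(u^\kappa B)\ge I+|u|^\kappa(2kc-(1+2k)^\kappa)B^*B$ on $\Gamma_k$, which is positive definite for large $k$.
\end{proof}

The next lemma explains the exponents in Definition \ref{def:M}.

\begin{lemma}\label{lem:scalar}
Let $k>0$ and $0<\nu<1$. If $u,u_0\in\Gamma_k$ are distinct, then $Q_k(u^\nu u_0^{1-\nu})>0$ and $Q_k(-u^\nu u_0^{-1-\nu})>0$. Both quantities vanish if $u=u_0$.
\end{lemma}
\begin{proof}
Let $\xi(y)=\operatorname{arsinh}(k\cos y)$. For real $x,y$, the number $Q_k(e^{x+jy})$ has the sign of $\xi(y)-x$, and $Q_k(-e^{-x-jy})$ has the opposite sign. This proves the last claim. Conjugating if necessary, let $y=\angle u<y_0=\angle u_0$. Let $\ell$ be the affine function agreeing with $\xi$ at $y$ and $y_0$. Then $d=\ell-\xi$ is strictly convex on $[-\pi/2,\pi/2]$ and vanishes at $y$ and $y_0$.

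The first quantity has the sign of $-d(\nu y+(1-\nu)y_0)$, which is positive. The second has the sign of $d(y_1)$, where $y_1=y_0+\nu(y_0-y)$. If $y_1\le\pi/2$, this is positive by strict convexity. Otherwise $\pi-y_1\in(y,\pi/2)$, so $d(\pi-y_1)<d(\pi/2)$, while $d(\pi/2)\ge0$. Since $\xi$ is odd about $\pi/2$, we obtain $d(y_1)=2d(\pi/2)-d(\pi-y_1)>0$.
\end{proof}

\begin{remark}\label{rem:herm}
Let $B\in\mathbf B_\chi$ be Hermitian with $-cI\le B\le CI$, where $c>0$ and $C\ge1$ satisfy \eqref{eq:herm}. Then there is a real $u_0>1$ with $C<u_0^{1-\kappa}$ and $c<u_0^{-1-\kappa}$. Choose $k$ with $u_0\in\Gamma_k$. By \eqref{eq:concave}, together with Lemma \ref{lem:scalar} when $\kappa>0$, we have $B\in\M'_\chi(\alpha)$.
\end{remark}

\subsection{Interpolation on a Strip}

Let $\St$ be the strip $0\le\Re\zeta\le1$ with the two points $\pm j\infty$ added, so that it is conformally a closed disc. Its edges $\Re\zeta=0$ and $\Re\zeta=1$, each including $\pm j\infty$, are denoted $E_0$ and $E_1$. We always link $k>0$ and $t\in(0,1)$ by
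\begin{align*}
k=\tan(\pi t/2).
\end{align*}

\begin{definition}
For $\theta\in(0,\pi/2]$, the class $\F_\theta$ consists of the square matrix functions $F$, continuous on $\St$ and holomorphic inside it, with $\|F\|<1$ on $E_0$ and $W(F)\subset\Sigma_\theta$ on $E_1$. We write $R_t(\theta)=\{f(t):f\in\F_\theta\text{ is scalar}\}$.
\end{definition}

The class is invariant under vertical translation, and $R_t(\theta)$ is open and convex. If $F$ satisfies the closed versions of the edge conditions, then
\begin{align}\label{eq:strict}
(1-\epsilon)F+\epsilon I/2\in\F_\theta,\qquad 0<\epsilon<1 .
\end{align}
The transform $X=\mathcal C(Y)=j(I-Y)(I+Y)^{-1}$ satisfies
\begin{align}\label{eq:cayley}
(I+Y)^*(I-X^*X)(I+Y)=4\Re Y,\qquad (I+Y)^*(\Re X)(I+Y)=2\Im Y .
\end{align}
Let $U(\zeta)=\mathcal C(je^{j\pi\zeta/2})$. By \eqref{eq:cayley}, $U$ maps the line $\Re\zeta=t$ onto $\Gamma_k\setminus\{\pm j\}$. The function $1/U$ is continuous on $\St$, has positive real part inside, has modulus one on $E_0$, and is purely imaginary on $E_1$. For $0<\nu<1$ and $\epsilon>0$, it follows that $(\epsilon+1/U)^{-\nu}\in\F_{\nu\pi/2}$. Also, $-(1/U)^{1+\nu}$ satisfies the closed edge conditions for $\theta=(1-\nu)\pi/2$. Using translations and \eqref{eq:strict}, we obtain
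\begin{align}\label{eq:reach}
u^\nu\in\overline{R_t(\nu\pi/2)},\qquad -u^{-1-\nu}\in\overline{R_t((1-\nu)\pi/2)}\qquad\text{for all }u\in\Gamma_k .
\end{align}

\begin{lemma}\label{lem:disc}
If $Q_k(X)>0$, there is an $F\in\F_{\pi/2}$ with $F(t)=X$ whose values are polynomials in $X$.
\end{lemma}
\begin{proof}
For small $\epsilon$, the matrix $X'=(X-\epsilon I/2)/(1-\epsilon)$ satisfies $Q_k(X')>0$. Hence $-j$ is not an eigenvalue of $X'$, and $X'=\mathcal C(Y)$ with $Y=(I+jX')(I-jX')^{-1}$. By \eqref{eq:cayley}, $Y_0=e^{-j\pi t/2}Y$ has $\Re Y_0>0$. Therefore $F_0(\zeta)=\mathcal C(e^{j\pi\zeta/2}Y_0)$ has no pole in the strip, and tends to $\pm jI$ at $\pm j\infty$. By \eqref{eq:cayley} it satisfies the closed edge conditions. Since $F_0(t)=X'$, the result follows from \eqref{eq:strict}.
\end{proof}

For narrower sectors we interpolate along one vector. Given $\nu\in(0,1)$ and vectors $v,w$, let
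\begin{align*}
q(u;v,w)=\|v\|^2-|u|^{2\nu}\|w\|^2+2k\Re(u^\nu v^*w).
\end{align*}

\begin{lemma}\label{lem:vector}
Let $v\neq0$.
\begin{itemize}
\item[(i)] If the minimum of $q(\cdot\,;v,w)$ on $\Gamma_k$ is zero, then it is attained at exactly one point $u_0$, and there is an orthogonal projection $P$ with
\begin{align}\label{eq:chord}
w=u_0^{1-\nu}Pv-u_0^{-1-\nu}(I-P)v .
\end{align}
\item[(ii)] If $q(\cdot\,;v,w)>0$ on $\Gamma_k$, then $F(t)v=w$ for some $F\in\F_{(1-\nu)\pi/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Normalize $\|v\|=1$, let $u_0$ be a minimizer, and put $x=u_0^\nu w$ and $p=v^*x$. Then $\|x\|^2=1+2k\Re p$. Parametrize the arc by $u=k+\sqrt{1+k^2}e^{j\sigma}$, so that $d\log u/d\sigma=j(1-k/u)$. Differentiation at $u_0$ gives
\begin{align*}
dq/d\sigma=-2\nu k\,\ell(p),\qquad \ell(p)=\Im\big(p+(1+k\bar p)/u_0\big).
\end{align*}
If $u_0=\pm j$, minimality gives $\pm\ell(p)\ge0$. Then $\|x\mp jv\|^2=\mp2\ell(p)\le0$, and \eqref{eq:chord} holds with $P=I$.

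Otherwise $\ell(p)=0$. The real affine function $\ell$ is nonconstant because $u_0\ne k$, and it vanishes at the distinct points $u_0$ and $-1/u_0$. Both points are zeros of $Q_k$. Hence, for some real $\lambda$,
\begin{align*}
p=\lambda u_0-(1-\lambda)/u_0,\qquad \|x\|^2=\lambda|u_0|^2+(1-\lambda)|u_0|^{-2}.
\end{align*}
It follows that $v_1=(x+v/u_0)/(u_0+1/u_0)$ satisfies $v^*v_1=\|v_1\|^2=\lambda$. So $v_1$ is orthogonal to $v-v_1$, and \eqref{eq:chord} holds with $P$ the projection onto the span of $v_1$.

In both cases, \eqref{eq:chord} gives
\begin{align*}
q(u;v,w)=\|Pv\|^2Q_k(u^\nu u_0^{1-\nu})+\|(I-P)v\|^2Q_k(-u^\nu u_0^{-1-\nu}),
\end{align*}
which is positive for $u\ne u_0$ by Lemma \ref{lem:scalar}.

(ii) The open convex set $R=R_t((1-\nu)\pi/2)$ contains $1/2$, and by \eqref{eq:reach} its closure contains a negative number. Hence $0\in R$, which settles the case $w=0$. If $w\ne0$, there is a $\tau>1$ for which $q(\cdot\,;v,\tau w)$ has minimum zero. Take $u_0$ and $P$ from (i). By \eqref{eq:reach}, the numbers $u_0^{1-\nu}/\tau$ and $-u_0^{-1-\nu}/\tau$ belong to $R$. If $f_1,f_2$ are scalar functions in the class with these values at $t$, take $F=f_1P+f_2(I-P)$.
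\end{proof}

\subsection{Sufficiency for Matrices}

\begin{lemma}\label{lem:suff}
Let $\mu_\chi(A)\le1$ and $\alpha\in(0,\pi]$. Suppose that either $\opsi_\chi(A)\le\alpha$ and $B\in\M_\chi(\alpha)$, or $\psi_\chi(A)\le\alpha$ and $B\in\M'_\chi(\alpha)$. Then $\det(I+AB)\ne0$.
\end{lemma}
\begin{proof}
The case $\alpha=\pi$ is the definition of $\mu_\chi$. Otherwise we increase $\alpha$ slightly, so that the phase bound is strict and $\alpha\ne\pi/2$. Take $k$ from Definition \ref{def:M}, and suppose $(I+AB)v=0$.

We construct $F:\St\to\mathbf B_\chi$, continuous and holomorphic inside, such that
\begin{align}\label{eq:goal}
F(t)v=Bv,\qquad \|F\|<1\text{ on }E_0,\qquad \det(I+\tau AF)\ne0\text{ on }E_1\text{ for }0<\tau\le1 .
\end{align}
Since $\mu_\chi(A)\le1$, the function $\det(I+\tau AF)$ then has no zero on the boundary of $\St$ for any $\tau\in[0,1]$. By the argument principle, its number of interior zeros is independent of $\tau$, and is therefore zero. Thus $(I+AF(t))v=0$ forces $v=0$.

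\emph{Case 1: $\alpha<\pi/2$.} Under either hypothesis, $\psi_\chi(A)\le\alpha$ and $Q_k(u^\kappa B)>0$ for some $u\in\Gamma_k$. By \eqref{eq:reach} with $\nu=-\kappa$, there is a scalar $f\in\F_{\pi/2-\alpha}$ with $f(t)$ so close to $u^{-\kappa}$ that $Q_k(B/f(t))>0$. Lemma \ref{lem:disc} gives $F_1\in\F_{\pi/2}$ with values in $\mathbf B_\chi$ and $F_1(t)=B/f(t)$. Then $F=fF_1$ has $\phi(F)<\pi-\alpha$ on $E_1$, and \eqref{eq:goal} follows.

\emph{Case 2: $\alpha>\pi/2$, $\psi_\chi(A)<\alpha$ and $B\in\M'_\chi(\alpha)$.} Apply Lemma \ref{lem:vector}(ii) with $\nu=\kappa$ to the pair $(1,b_i)$ for each scalar block, and to $(v_i,B_iv_i)$ for each full block. If the component $v_i$ on a full block is zero, use the constant $I/2$ instead. Together these functions form $F\in\F_{\pi-\alpha}$, which satisfies \eqref{eq:goal}.

\emph{Case 3: $\alpha>\pi/2$, $\opsi_\chi(A)<\alpha$ and $B\in\M_\chi(\alpha)$.} There is an invertible $D_0\in\mathbf D_\chi$ with $\phi(D_0)\le\alpha-\pi/2$ and $\phi(AD_0)\le\alpha-\phi(D_0)$. By (P3), some $D=e^{j\beta}D_0$ satisfies
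\begin{align*}
\Re(AD)\ge0,\qquad \phi(D)\le\alpha-\pi/2=\kappa\pi/2 .
\end{align*}
Define $F$ on the scalar blocks as in Case 2. On a full block, $D$ is a multiple of the identity with phase $\beta_i$, and $e^{-j\beta_i}=u^\kappa$ for some $u\in\Gamma_0$. Lemma \ref{lem:disc} gives $F_i\in\F_{\pi/2}$ with $F_i(t)=e^{-j\beta_i}B_i$, and we use $e^{j\beta_i}F_i$ as this block of $F$. On $E_1$, every block of $D^{-1}F$ then has positive definite real part. If $x=-\tau AFx$ with $x\ne0$, the vector $y=\tau D^{-1}Fx$ would satisfy both $\Re(y^*x)>0$ and $\Re(y^*x)=-\Re(y^*ADy)\le0$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Necessity for Matrices}

Fix $0<\alpha<\alpha'<\pi$, with $\alpha'<\pi/2$ if $\alpha<\pi/2$. Put
\begin{align*}
\alpha_1=\min(\alpha',\pi/2),\qquad\alpha_2=\alpha'-\alpha_1,\qquad\Lambda=\{z\ne0:|\angle z|\le\alpha_2\}.
\end{align*}
Let $\mathcal O_L$ be the set of $A\in\C^{Ln\times Ln}$ such that $\|A\|<1$ and, for some $D\in\mathbf D_{\chi_L}$, we have $W(D)\subset\Lambda$ and $W(AD)\subset\Sigma_{\alpha_1}$. This set is open, and $\opsi_{\chi_L}\le\alpha'$ on it.

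\begin{lemma}\label{lem:nec}
Let $B\in\mathbf B_\chi$, and suppose $rB\notin\M_\chi(\alpha)$ for some $r\in(0,1)$. Then there are $L\ge1$ and $A\in\mathcal O_L$ with $\det(I+A(I_L\otimes B))=0$.
\end{lemma}
\begin{proof}
Write $B^{(L)}=I_L\otimes B$. Lemma \ref{lem:old} shows that $\|B\|>1$ and $\phi(B)\ge\pi-\alpha$.

\emph{Step 1: a singular symbol for each $t\in\R$.} We construct an integer $L_0$, a rational $\delta>0$, and Laurent polynomials $X(z),Y(z)$ of size $L_0n$ such that
\begin{align}\label{eq:symbol}
\begin{gathered}
\|X\|<1,\ \|Y\|\le1\ \text{ on }|z|=1,\qquad W(X)\subset\Sigma_{\alpha_1},\ W(Y)\subset\Lambda\ \text{ on }|z|=e^\delta,\\
\det(I+XYB^{(L_0)})=0\ \text{ at }z=e^{t\delta}.
\end{gathered}
\end{align}
Moreover, $Y$ will be block diagonal, a multiple of the identity on each block, and constant on each full block. Unless stated otherwise, $L_0=1$ and $Y=I$.

\emph{(1a) $0<t<1$ and $\alpha<\pi/2$.} Let $\nu=-\kappa$ and $M_\tau(u)=Q_k(\tau u^\kappa B)$. Define the continuous function
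\begin{align*}
V(\tau)=\min_{Z\ge0,\ \tr Z=1}\ \max_{u\in\Gamma_k}\ \tr(ZM_\tau(u)).
\end{align*}
Given $Z=\sum_{i=1}^nv_iv_i^*$, stack the $v_i$ into one vector $v$, and put $w=B^{(n)}v$. Then
\begin{align}\label{eq:dual}
|u|^{2\nu}\tr(ZM_\tau(u))=-q(u;\tau w,-v).
\end{align}

We claim that $V(r)\le0$. If not, then $V(\tau)=0$ for some $\tau>r$, because $V$ is eventually negative. Let $Z_0$ attain this minimum. Its vector $w$ is nonzero, since otherwise the trace would equal one. By \eqref{eq:dual} and Lemma \ref{lem:vector}(i), $\tr(Z_0M_\tau(u))\le0$ with equality at exactly one point $u_0$. For any admissible $Z$ and $\lambda\in(0,1)$, there is a $u_\lambda\in\Gamma_k$ with
\begin{align*}
(1-\lambda)\tr(Z_0M_\tau(u_\lambda))+\lambda\tr(ZM_\tau(u_\lambda))\ge0 .
\end{align*}
Hence $\tr(ZM_\tau(u_\lambda))\ge0$, and $u_\lambda\to u_0$ as $\lambda\to0$. Since $Z$ is arbitrary, $M_\tau(u_0)\ge0$. Now \eqref{eq:concave} gives $M_r(u_0)>0$, contradicting $rB\notin\M_\chi(\alpha)$.

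The claim and \eqref{eq:concave} give $V(1)<0$. By \eqref{eq:dual}, there is a $v\ne0$ with $q(\cdot\,;w,-v)>0$ on $\Gamma_k$, and necessarily $w\ne0$. Lemma \ref{lem:vector}(ii) gives $F\in\F_\alpha$ with $F(t)B^{(n)}v=-v$. Take $L_0=n$, and obtain $X$ from $F$ by Lemma \ref{lem:laurent}.

\emph{(1b) $0<t<1$ and $\alpha\ge\pi/2$.} Some block of $rB$ violates Definition \ref{def:M}(b) for this $k$. By \eqref{eq:concave}, there is a vector $v$ supported on that block with $v^*Q_k(u^\kappa B)v<0$, where $u\in\Gamma_0$ for a full block and $u\in\Gamma_k$ for a scalar block. If the block is full or $\kappa=0$, let $f$ be the constant $u^\kappa$. Otherwise use \eqref{eq:reach} to choose a scalar $f\in\F_{\alpha-\pi/2}$ with $v^*Q_k(f(t)B)v<0$. With $w=f(t)Bv$, the inequality reads $\|v+kw\|^2<(1+k^2)\|w\|^2$. Therefore
\begin{align*}
X_0=kI-(v+kw)w^*/\|w\|^2
\end{align*}
satisfies $X_0w=-v$ and $Q_k(X_0)>0$. Lemmas \ref{lem:disc} and \ref{lem:laurent} give $X$ with $X(e^{t\delta})=X_0$. On the violating block, let $Y$ be the constant $f$ in the first case. In the second, let it be the Laurent polynomial obtained from $f$ by Lemma \ref{lem:laurent}, with the same small $\delta$.

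\emph{(1c) $t\le0$.} Choose $v$ so that $w=Bv$ has $\|w\|>\|v\|$. Then $X_0=-vw^*/\|w\|^2$ satisfies $X_0w=-v$ and $\|X_0\|<1$. Take $\delta=1$ and $X(z)=I/2+g(e^t/z)(X_0-I/2)$, with $g$ from Lemma \ref{lem:peak}. On $|z|=1$ this is close to the segment from $I/2$ to $X_0$, and on $|z|=e$ it is close to $I/2$. So \eqref{eq:symbol} holds when the parameter $\eta$ of that lemma is small.

\emph{(1d) $t\ge1$.} Since $\phi(B)>\pi-\alpha'$, there are $v$ and $|\beta|\le\alpha_2$ such that $w=e^{j\beta}Bv$ satisfies $\lambda=-w^*v\in\Sigma_{\alpha_1}$. The matrix
\begin{align*}
X_0=\lambda\big(vv^*/|\lambda|^2+I-ww^*/\|w\|^2\big)
\end{align*}
is $\lambda$ times a positive definite matrix, and $X_0w=-v$. Take $\delta=1$, $Y=e^{j\beta}I$ and $X(z)=I/2+g(e^{-t}z)(X_0-I/2)$. The argument of (1c) applies with the two circles exchanged.

\emph{Step 2: finite models.} A \emph{model} consists of rational numbers $h_1,\dots,h_L$, matrices $X\in\C^{Ln\times Ln}$ and $Y\in\mathbf D_{\chi_L}$, a vector $v$, and a margin $\epsilon>0$. With $H=\diag(e^{h_i})\otimes I_n$, we require
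\begin{align}\label{eq:model}
\|X\|+\epsilon<1,\quad\|Y\|\le1,\quad W(HXH^{-1})+\{|z|\le\epsilon\}\subset\Sigma_{\alpha_1},\quad W(HYH^{-1})\subset\Lambda .
\end{align}
Put $w=YB^{(L)}v$ and $\rho=v+Xw$, with components $w_i,\rho_i\in\C^n$. We associate with the model the function
\begin{align*}
p(z)=\sum_{i=1}^Lz^{h_i}\big(\epsilon\|w_i\|^2-\epsilon^{-1}\|\rho_i\|^2\big),\qquad z>0 .
\end{align*}

For every $t\in\R$, some model has $p(e^{2t})>0$. To see this, let $T_N(P)=(P_{i-l})_{i,l=1}^N$ be the block Toeplitz matrix of $P(z)=\sum_lP_lz^l$. By Parseval's identity, its norm is at most $\max_{|z|=1}\|P(z)\|$, and its numerical range lies in the convex hull of $\bigcup_{|z|=1}W(P(z))$. Use the Toeplitz matrices of the two symbols from Step 1, and assign the number $i\delta$ to all $L_0$ copies in the $i$th group. For every real $\sigma$,
\begin{align*}
H^\sigma T_N(P)H^{-\sigma}=T_N\big(P(e^{\sigma\delta}\,\cdot)\big).
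\end{align*}
Thus \eqref{eq:symbol} gives \eqref{eq:model} with a margin independent of $N$. Also $T_N(Y)\in\mathbf D_{\chi_{NL_0}}$, because the symbol $Y$ is constant on the full blocks.

Let $v_0\ne0$ be a null vector of the singular matrix in \eqref{eq:symbol}. Then $w_0=Y(e^{t\delta})B^{(L_0)}v_0\ne0$. Choose $v$ with $H^tv=(v_0,\dots,v_0)$. Apart from a bounded number of uniformly bounded groups at the two ends, every group of $H^tw$ equals $w_0$ and every group of $H^t\rho$ is zero. Hence
\begin{align*}
p(e^{2t})=\epsilon\|H^tw\|^2-\epsilon^{-1}\|H^t\rho\|^2=\epsilon N\|w_0\|^2+O(1),
\end{align*}
which is positive for large $N$.

There is also a model whose $p$ has a positive highest coefficient, and one whose $p$ has a positive lowest coefficient. For these, take any $v_0\in\C^n$ with $w_0=Bv_0\ne0$, and set $L=2$, $(h_1,h_2)=(0,\pm1)$, $Y=I$ and
\begin{align*}
v=\begin{bmatrix}v_0\\ \eta v_0\end{bmatrix},\qquad
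X=\begin{bmatrix}I/2&0\\-\eta(v_0+w_0/2)w_0^*/\|w_0\|^2&I/2\end{bmatrix}.
\end{align*}
For small $\eta,\epsilon>0$ this is a model with $\rho_2=0$ and $w_2\ne0$.

\emph{Step 3: coupling the models.} Adding a rational $h$ to every $h_i$ and multiplying $v$ by $\sqrt c$ turns $p$ into $cz^hp$. By Lemma \ref{lem:polya}, there are therefore finitely many models whose functions $p$ have a nonzero sum with nonnegative coefficients. Let $H,X,Y,v,w,\rho$ now denote their direct sums, and let $\mathcal E=\blkdiag(\epsilon_lI)$ contain their margins. In particular, $v\ne0$.

The sign of the coefficients says that, on each eigenspace of $H$, the component of $\mathcal E^{-1/2}\rho$ is no longer than that of $\mathcal E^{1/2}w$. Hence there is a matrix $K$ commuting with $H$ such that $\|K\|\le1$ and $K\mathcal E^{1/2}w=-\mathcal E^{-1/2}\rho$. Set
\begin{align*}
X'=X+\mathcal E^{1/2}K\mathcal E^{1/2},\qquad A=X'Y,\qquad D=Y^{-1}H^{-2}\in\mathbf D_{\chi_L}.
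\end{align*}
Then $AB^{(L)}v=Xw-\rho=-v$, as required.

It remains to check that $A\in\mathcal O_L$. For unit vectors $x,y$, partitioned by model,
\begin{align*}
|y^*\mathcal E^{1/2}K\mathcal E^{1/2}x|\le\tfrac12\sum_l\epsilon_l(\|x_l\|^2+\|y_l\|^2).
\end{align*}
Thus $\|A\|\le\|X'\|\le\max_l(\|X_l\|+\epsilon_l)<1$. Taking $y=x$ shows that $x^*HX'H^{-1}x=\sum_l\|x_l\|^2(\lambda_l+\epsilon_lz)$ for some $|z|\le1$ and $\lambda_l\in W(H_lX_lH_l^{-1})$. This lies in the convex set $\Sigma_{\alpha_1}$. Finally, the congruences
\begin{align*}
AD=H^{-1}(HX'H^{-1})H^{-1},\qquad D=H^{-1}(HYH^{-1})^{-1}H^{-1}
\end{align*}
give $W(AD)\subset\Sigma_{\alpha_1}$ and $W(D)\subset\Lambda$.
\end{proof}

\section{Main Results}\label{sec:main}

We first solve Problem \ref{prob1}.

\begin{theorem}\label{thm:suff}
Let $G\in\RHi^{n\times n}$ and $\Delta\in\mathbf\Delta_\chi$. Suppose that for each $\omega\in[0,\infty]$ there are $\gamma>0$ and $\alpha\in(0,\pi]$ such that $\mu_\chi(G(j\omega))\le\gamma$ and at least one of the following holds:
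\begin{align}
\opsi_\chi(G(j\omega))\le\alpha\quad&\text{and}\quad\gamma\Delta(j\omega)\in\M_\chi(\alpha),\label{eq:new1}\\
\psi_\chi(G(j\omega))\le\alpha\quad&\text{and}\quad\gamma\Delta(j\omega)\in\M'_\chi(\alpha).\label{eq:new2}
\end{align}
Then $(G,\Delta)$ is stable.
\end{theorem}
\begin{proof}
Let $\tau\in[0,1]$, and apply Lemma \ref{lem:suff} to $G(j\omega)/\gamma$ and $\tau\gamma\Delta(j\omega)$. Together with conjugate symmetry, this shows that $\det(I+\tau G\Delta)$ has no zero on the imaginary axis or at infinity. By the argument principle, its number of zeros in the right half plane is independent of $\tau$. There are none at $\tau=0$, so $(I+G\Delta)^{-1}\in\RHi^{n\times n}$.
\end{proof}

Theorem \ref{thm:suff} contains Theorems 1 and 3 of \cite{WS}. Where the first inequality in \eqref{eq:old} holds, take $\alpha=\pi$ and $\gamma$ slightly above $\omu_\chi$. Where the second holds, take $\alpha$ slightly above $\opsi_\chi$ and use Lemma \ref{lem:old}. Remark \ref{rem:herm} and Section \ref{sec:example} show that the extension is strict.

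Our second result solves Problem \ref{prob2}.

\begin{theorem}\label{thm:exact}
Let $\gamma:[0,\infty]\to(0,\infty)$ and $\alpha:[0,\infty]\to(0,\pi)$ be continuous, and let $\Delta\in\mathbf\Delta_\chi$. The following are equivalent.
\begin{itemize}
\item[(i)] $\gamma(\omega)\Delta(j\omega)\in\M_\chi(\alpha(\omega))$ for all $\omega\in[0,\infty]$.
\item[(ii)] There is an $\epsilon>0$ such that $(G,I_L\otimes\Delta)$ is stable for every $L\ge1$ and every $G\in\RHi^{Ln\times Ln}$ with
\begin{align}\label{eq:class}
\omu_{\chi_L}(G(j\omega))\le\gamma(\omega)+\epsilon,\qquad\opsi_{\chi_L}(G(j\omega))\le\alpha(\omega)+\epsilon\qquad\text{for all }\omega\in[0,\infty].
\end{align}
\end{itemize}
The equivalence remains true with $\omu_{\chi_L}$ replaced by $\mu_{\chi_L}$ or by $\|\cdot\|$. If $\chi$ has no full blocks, or if $\alpha\le\pi/2$ everywhere, then $\opsi_{\chi_L}$ may also be replaced by $\psi_{\chi_L}$.
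\end{theorem}
\begin{proof}
(Sufficiency:) Membership is an open condition and $[0,\infty]$ is compact, so (i) persists when $\gamma$ and $\alpha$ are increased by a small $\epsilon$. It also persists under replication. Theorem \ref{thm:suff} then gives (ii) for each of the three gain measures. In the two cases of the last sentence, $\M_\chi=\M'_\chi$ in (i), and the same argument applies with \eqref{eq:new2}.

(Necessity:) Suppose (i) fails at $\omega_0$, and let $\epsilon>0$. We construct a destabilized plant that satisfies \eqref{eq:class} with $\|\cdot\|$ in place of $\omu_{\chi_L}$. This covers every version of (ii).

Put $\gamma'=\gamma(\omega_0)+\epsilon/2$, and choose $\alpha'<\alpha(\omega_0)+\epsilon$ as required before Lemma \ref{lem:nec}. That lemma gives $A\in\mathcal O_L$ such that $\gamma'A(I_L\otimes\Delta(j\omega_0))$ has the eigenvalue $-1$. At a nearby frequency $\omega_1\in(0,\infty)$, the corresponding matrix has an eigenvalue $-\lambda$ close to $-1$. Since $\mathcal O_L$ is open, we may replace $A$ by $A/\lambda$ and obtain
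\begin{align}\label{eq:sing}
\det\big(I+\gamma'A(I_L\otimes\Delta(j\omega_1))\big)=0 .
\end{align}
We may also assume that $\gamma'<\gamma+\epsilon$ and $\alpha'<\alpha+\epsilon$ on an open interval $J\subset(0,\infty)$ containing $\omega_1$.

Fix $0<\sigma<\min(1,\epsilon/\gamma')$. Since $\Lambda\subset\Sigma_{\alpha_1}$, the segment from $\sigma I$ to $A$ lies in $\mathcal O_L$, with the same $D$ throughout. Take $g$ from Lemma \ref{lem:peak} such that
\begin{align*}
f(s)=g\left(\frac{1-s+j\omega_1}{1+s-j\omega_1}\right)
\end{align*}
vanishes at $-j\omega_1$, and define
\begin{align*}
G(s)=\gamma'\big[\sigma I+f(s)(A-\sigma I)+\overline{f(\bar s)}\,(\bar A-\sigma I)\big]\in\RHi^{Ln\times Ln}.
\end{align*}
Let the parameter $\eta$ of Lemma \ref{lem:peak} be small. For $\omega\in J$, the matrix $G(j\omega)/\gamma'$ is close to the above segment, and so belongs to $\mathcal O_L$. At all other $\omega\in[0,\infty]$, $G(j\omega)$ is close to $\gamma'\sigma I$, so its norm and phase index are below $\epsilon$. Hence $G$ satisfies the required bounds. Since $G(j\omega_1)=\gamma'A$, \eqref{eq:sing} shows that the interconnection is not stable.
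\end{proof}

\begin{remark}\label{rem:liang}
Replication cannot be omitted from Theorem \ref{thm:exact}. If $\|A\|\le1$ and $\phi(A)\le\alpha<\pi/2$, then $A^*A\le\sec^2\alpha\,\Re A$ \cite[Lemma 8]{Liang}. For a single full block, $I+AB$ is therefore invertible when $B=\diag(-c,C)$ with $0<c<\cos^2\alpha$ and any $C>0$. However, $B\notin\M_\chi(\alpha)$ for large $C$. Indeed, $Q_k(-cu^\kappa)>0$ implies
\begin{align*}
2k(1+2k)^\kappa\sin\alpha\le2k\Re u^\kappa<1/c,
\end{align*}
which bounds $k$. Then $Q_k(Cu^\kappa)>0$ implies $(1+2k)^{2\kappa}C^2<1+C/c$, which bounds $C$. By Lemma \ref{lem:nec}, the unstructured test of \cite{Liang} does not remain valid when $\phi$ is replaced by $\opsi$.
\end{remark}

\section{Example}\label{sec:example}

The rotating body example of \cite{WS} has two $1\times1$ full blocks, with
\begin{align*}
G(s)=\frac1{s+1}\begin{bmatrix}1&a\\-a&1\end{bmatrix},\qquad
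\Delta(s)=\diag\left(0.5,\ \frac{0.25}{s/b+1}\right),\qquad b>0 .
\end{align*}
Stability is certified there for $b\ge22$, but the value of $a$ is not stated. We take $a=11$, which gives similar figures, and evaluate both criteria for this value. The closed loop characteristic polynomial is
\begin{align*}
s^3+(2.5+b)s^2+(1.5+2.75b)s+17b,
\end{align*}
which is unstable for $b$ between approximately $0.52$ and $2.61$.

The matrix $G(j\omega)$ is normal, with eigenvalues $(1\pm11j)/(1+j\omega)$. Its spectral radius and largest absolute eigenvalue phase are lower bounds for $\mu_\chi$ and $\psi_\chi$, and they equal its norm and phase index. For finite $\omega$ we therefore take
\begin{align*}
\gamma=\mu_\chi=\omu_\chi=\sqrt{122/(1+\omega^2)},\qquad\alpha=\psi_\chi=\opsi_\chi=\arctan11+\arctan\omega .
\end{align*}
The gain test in \eqref{eq:old} holds exactly for $\omega>\sqrt{29.5}$. The phase test holds exactly when $b>\omega(11\omega-1)/(11+\omega)$. At $\omega=\sqrt{29.5}$, the criterion of \cite{WS} thus requires $b>19.4$.

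We now show that Theorem \ref{thm:suff} applies for every $b\ge5$. One of the tests in \eqref{eq:old} holds unless $1/11\le\omega\le\sqrt{29.5}$, and in this range $\alpha\ge\pi/2$. For a diagonal entry $\delta$ of $\Delta(j\omega)$, Definition \ref{def:M}(b) reads
\begin{align*}
1-\gamma^2|\delta|^2+2k\gamma|\delta|\sin(\alpha+|\angle\delta|)>0 .
\end{align*}
With $x=\omega/b$ and $y=\omega^2$, the two entries give
\begin{align*}
k>k_0=\frac{29.5-y}{11+\omega},\qquad 2(1+y)(1+x^2)-15.25+k\big(11+\omega-x(11\omega-1)\big)>0 .
\end{align*}
By continuity it suffices to verify the second inequality at $k=k_0$, where it becomes
\begin{align*}
y+16.25+2(1+y)x^2-x(29.5-y)\frac{11\omega-1}{11+\omega}>0 .
\end{align*}
We have $(11\omega-1)/(11+\omega)\le0.84\,\omega$, because $0.84\omega^2-1.76\omega+1$ has no real root. After multiplying by $b$, it is therefore enough that
\begin{align*}
(0.84+2/b)y^2+(b-24.78)y+16.25b>0\qquad\text{for all }y\ge0 .
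\end{align*}
This is clear for $b\ge24.78$. For $5\le b<24.78$ the discriminant is negative, since $(24.78-b)^2<392<403\le65(0.84b+2)$. The same plant data thus certify all $b\ge5$, compared with $b>19.4$ at best from \eqref{eq:old}.

\section{Conclusion}

Separate bounds on the structured singular value and the structured phase index certify perturbations that satisfy neither the gain test nor the phase test. We described a set of such perturbations explicitly. For continuous bounds on $\omu$ and $\opsi$, we showed that it is exact under replication of the blocks, up to an arbitrarily small tolerance. Two questions are left open. One is the exact set for a fixed number of blocks. The other is necessity of the criterion based on the exact index $\psi$, when there are full blocks and the phase bound exceeds $\pi/2$.

\section{Appendix}

\subsection{Polynomial Approximation}

\begin{lemma}\label{lem:laurent}
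Let $F\in\F_\theta$ and $t\in(0,1)$. For every sufficiently small $\delta>0$, there is a Laurent polynomial $P$ with $\|P\|<1$ on $|z|=1$, $W(P)\subset\Sigma_\theta$ on $|z|=e^\delta$, and $P(e^{t\delta})=F(t)$.
\end{lemma}
\begin{proof}
Each edge condition defines an open convex set of matrices containing $I/2$. The segments from $I/2$ to the values of $F$ on that edge form a compact subset of it. On the strip, $e^{\eta(\zeta-t)^2}$ differs from $e^{-\eta(\Im\zeta)^2}\in[0,1]$ by $O(\sqrt\eta)$, uniformly as $\eta\to0$. Put $F_1=e^{\eta(\zeta-t)^2}(F-I/2)$. For a small fixed $\eta>0$, the function $I/2+F_1$ satisfies both edge conditions with a uniform margin.

The periodic function $I/2+\sum_{l\in\mathbb Z}F_1(\zeta+2\pi jl/\delta)$ differs from $I/2+F_1$ by $o(1)$ as $\delta\to0$, uniformly on $|\Im\zeta|\le\pi/\delta$. As a function of $z=e^{\delta\zeta}$, it is continuous on $1\le|z|\le e^\delta$ and holomorphic inside. It is therefore a uniform limit of Laurent polynomials. Take a close approximant, and add a small constant to restore the value at $e^{t\delta}$.
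\end{proof}

\begin{lemma}\label{lem:peak}
For each $\eta>0$ there is a polynomial $g$ with $g(1)=1$ such that, for $|z|\le1$, the value $g(z)$ is within $\eta$ of $[0,1]$, and $|g(z)|<\eta$ if $|z-1|\ge\eta$. We may also require $g(z_1)=0$ at one given point $z_1\ne1$ of the closed unit disc.
\end{lemma}
\begin{proof}
For $\sigma,M>0$, the function $(1+M(1-z))^{-\sigma}$ is holomorphic near the closed disc. There its modulus is at most one and its absolute phase is at most $\sigma\pi/2$. It equals one at $z=1$, and tends to zero uniformly away from that point as $M\to\infty$. Choose $\sigma$ small, then $M$ large, and then a close Taylor approximant $g_0$. Take $g=(g_0-g_0(z_1))/(g_0(1)-g_0(z_1))$.
\end{proof}

\subsection{Positive Combinations}

We use the one-variable case of P\'olya's theorem \cite[Theorem 56]{HLP}: if a real polynomial $P$ is positive on $[0,\infty)$, then $(1+x)^MP(x)$ has nonnegative coefficients for all large $M$.

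\begin{lemma}\label{lem:polya}
Let $\mathcal P$ be a family of finite sums $\sum_hc_hz^h$ with real coefficients and rational exponents. Suppose that at each $z>0$ some member is positive. Suppose also that some member has a positive highest coefficient, and some member has a positive lowest coefficient. Then some finite sum of terms $cz^hp(z)$, with $c>0$, $h$ rational and $p\in\mathcal P$, is nonzero and has nonnegative coefficients.
\end{lemma}
\begin{proof}
The two special members are positive near $\infty$ and near $0$, respectively. By compactness, we can extend them to a finite list of nonzero members $p_i$ with $\max_ip_i>0$ on $(0,\infty)$. Substitute $z=x^d$, where $d$ is a common denominator of their exponents. Let $a_i$ and $a_i+l_i$ be the lowest and highest degrees in $x$. The functions
\begin{align*}
\tilde p_i(x)=x^{-a_i}(1+x)^{-l_i}p_i(x^d)
\end{align*}
extend continuously to $[0,\infty]$, and $\sum_i\max(\tilde p_i,0)\,\tilde p_i>0$ on this compact set.

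The sum stays positive if each $\max(\tilde p_i,0)$ is replaced by its Bernstein approximant of high degree $N$ in the variable $x/(1+x)$. Such an approximant is $(1+x)^{-N}$ times a polynomial in $x$ with nonnegative coefficients. Multiplying by a power of $1+x$, we obtain Laurent polynomials $g_i$ with nonnegative coefficients such that $\sum_ig_i(x)p_i(x^d)$ is a polynomial positive on $[0,\infty)$. P\'olya's theorem completes the proof.
\end{proof}

\end{document}
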